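# How small can the dispersion of a low discrepancy sample be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gandar, Loosli and Deffuant bound the error of a classifier by the dispersion $\delta$ of its learning set. They also observe that reducing the dispersion of a Halton sample drives it towards a grid, whose discrepancy is high. We study how far dispersion can be reduced while the star discrepancy remains $O(\log^{s-1}n/n)$, as $n\to\infty$ in a fixed dimension $s\ge2$. We measure a sample by its covering density $nV\delta^s$, where $V$ is the volume of the unit ball.

First, we show that the infimum of the achievable densities is exactly $2$ in the plane, for every $\ell_p$ norm, and exactly $2^{s-1}$ for the maximum norm. Then, as our main result, we show that for the Euclidean norm it lies between $2^{s-1}$ and $C2^s$, with $C$ an absolute constant. The constants in the discrepancy bounds depend on $s$ and on the density required.

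**Keywords:** Active learning, discrepancy, dispersion, covering density, Latin hypercube.

---

## 1. Introduction

A learner must choose $n$ points of the cube $I^s=[0,1]^s$ and pay an oracle to label them. Gandar, Loosli and Deffuant [1] recommend low discrepancy for regression and low dispersion for classification. When both classes are unions of balls of radius $R$, they prove an error bound proportional to the dispersion $\delta$, provided $\delta<R$. In their Figure 3 they move the points of a Halton sample to reduce $\delta$, and the sample starts to resemble a grid. This raises the question of how far their guarantee can be improved before low discrepancy has to be given up.

The order of $\delta$ in $n$ is already known. Digital nets have dispersion $O(n^{-1/s})$ [2, Chapter 6]. Dick, Goda, Larcher, Pillichshammer and Suzuki [3] obtain this order, together with good separation, for lattices and Kronecker sequences of low discrepancy. What remains is the constant, that is, the covering density $nV\delta^s$. It is proportional to the number of oracle calls needed to reach a prescribed dispersion.

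For the Euclidean norm, the standard estimate for nets gives at best $\delta\le\sqrt s\,n^{-1/s}$. This is a density of $2\pi$ in the plane and roughly $4.13^s$ in high dimension. Without a constraint on discrepancy, density $O(s\log s)$ is possible [4]. The closest sharp results we know are those of van Dam [5] on planar Latin hypercubes. He finds their minimal dispersion for the maximum norm, gives bounds and constructions for $\ell_1$, and treats the Euclidean norm by exhaustive search for $n\le27$.

An elementary count along one edge of the cube shows that low discrepancy forces an asymptotic density of at least $2^{s-1}$. Our contribution is a set of constructions showing that this obstruction is sharp, or sharp up to an absolute constant.

- In the plane, densities arbitrarily close to $2$ are achievable for every $\ell_p$ norm. This also gives the asymptotic solution of van Dam's Euclidean problem.
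- For the maximum norm, densities arbitrarily close to $2^{s-1}$ are achievable. If the discrepancy need only be $O(n^{-\alpha})$, with $0<\alpha<1$, the infimum is $2^{\lceil\alpha s\rceil-1}$.
- For the Euclidean norm, density $C2^s$ is achievable in every dimension. It is also achieved by one infinite sequence of discrepancy $O(\log^s n/n)$.

All these statements concern the limit $n\to\infty$ with $s$ fixed.

The second part gives the definitions and the lower bound. The third reduces the construction of samples to that of random coverings. The fourth obtains the exact constants, and the fifth proves the main result. The last two parts give numerical values and open questions.

## 2. The edges of the cube limit the dispersion of a low discrepancy sample

**Discrepancy, dispersion and density:**

A sample $P$ is a list of $n$ points of $I^s$, with $s\ge2$ and repetitions allowed. Boxes have sides parallel to the axes, and their faces may be included or not. The *counting error* of $P$ is

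$$E(P)=\sup_B\big|\#(P\cap B)-n\operatorname{vol}(B)\big|,$$

where $B$ ranges over the boxes of $I^s$ anchored at the origin. It is subadditive under unions. The star discrepancy is $D^*(P)=E(P)/n$.

Fix $1\le p\le\infty$, and let $V$ be the volume of the unit ball of $\ell_p^s$. The dispersion and the covering density are

$$\delta(P)=\max_{z\in I^s}\min_{x\in P}\|z-x\|_p,\qquad \Theta(P)=nV\delta(P)^s\ge1 .$$

A family $(P_n)$ of samples of sizes $n$ has *low discrepancy* if $E(P_n)=O(\log^{s-1}n)$. We study

$$\kappa_{s,p}=\inf\Big\{\limsup_{n\to\infty}\Theta(P_n):\ (P_n)\text{ has low discrepancy}\Big\}.$$

Constants in counting errors may depend on every parameter except the sample size. Logarithms are natural.

**Classical results that we use:**

- **(H)** For every $n\ge2$, the Hammersley sample of size $n$ has counting error $O(\log^{s-1}n)$ [2, Chapter 3].
- **(F)** Let $\beta\ge s$ be prime. The first $n\ge 2$ terms of the Faure sequence in base $\beta$ have counting error $O(\log^s n)$. For $k\ge1$, the first $\beta^{ks}$ terms have counting error $O(k^{s-1})$, and exactly one of them lies in each grid cell of side $\beta^{-k}$ [2, Chapter 4].
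- **(S)** A lattice $\Gamma\subset\mathbb R^s$ is *admissible* if $\inf_{\gamma\in\Gamma\setminus\{0\}}|\gamma_1\cdots\gamma_s|>0$. For such a lattice, uniformly over all boxes $B$,
$$\#(\Gamma\cap B)=\operatorname{vol}(B)/\det\Gamma+O\big(\log^{s-1}(2+\operatorname{vol}B)\big).$$
This is a theorem of Skriganov [6].

**The lower bound:**

The following count extends the boundary argument used by van Dam [5] in the plane.

**Theorem 1:** *Let $1\le t\le s-1$. If the projection of $P_n$ on the first $t$ coordinates has star discrepancy $o(n^{-t/s})$, then $\liminf\Theta(P_n)\ge2^t$. In particular, $\kappa_{s,p}\ge2^{s-1}$.*

**Proof:**

It suffices to consider a subsequence on which $\Theta(P_n)$ is bounded. Then $\delta=\delta(P_n)$ has order $n^{-1/s}$. For $y\in\mathbb R_+^t$, put

$$F(y)=\operatorname{vol}_{s-t}\{x:\|(y,x)\|_p\le1\}.$$

This function is supported in $[0,1]^t$, is Riemann integrable, and has integral $V/2^t$.

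Write $x'$ for the first $t$ coordinates of $x$. The balls of radius $\delta$ cover the face $\{0\}^t\times I^{s-t}$, so

$$1\le\delta^{s-t}\sum_{x\in P_n}F(x'/\delta).$$

Give each point $x'/\delta$ the mass $1/(n\delta^t)$. By hypothesis, the mass of each box of $[0,1]^t$ tends to its volume. The right side is therefore $n\delta^s(V/2^t+o(1))$. ∎

## 3. A random covering can be turned into a low discrepancy sample

**Random coverings:**

A *random $\rho$-covering* of $Q=[0,L]^s$ is a random finite subset $X$ of $Q$ such that, almost surely, every point of $Q$ is within distance $\rho$ of $X$. A random set $X$ has *intensity at most $\psi$* if $\mathbb E\,\#(X\cap A)\le\int_A\psi$ for every Borel set $A$. Conditioning on an event of probability at least $1/2$ at most doubles the intensity.

**Lemma 2:** *Suppose that $Q$ has a random $\rho$-covering of intensity at most $\psi$. Suppose that $\psi$ is bounded and has the same mean $\mu$ on every axis-parallel segment joining opposite faces of $Q$. Then*

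$$\kappa_{s,p}\le\mu V\rho^s .$$

*There is also an infinite sequence whose initial segments $P_n$ satisfy $E(P_n)=O(\log^s n)$ and $\limsup\Theta(P_n)\le5\mu V\rho^s$.*

**Proof:**

1. *Discretisation.* Fix $\eta>0$. Partition $Q$ into equal small cubes $c$ of diameter at most $\eta$. Call an array indexed by small cubes *balanced* if all its sums along axis-parallel lines are equal.

   The array $\int_c\psi$ is balanced. Balanced arrays form a rational subspace containing the constants. We can therefore choose a rational balanced array $W$ with
   $$W(c)>\int_c\psi,\qquad \sum_cW(c)\le(\mu+\eta)L^s .$$

   The set of small cubes occupied by the covering takes finitely many values, and $c$ is occupied with probability less than $W(c)$. Approximate the positive probabilities of these values by rationals. We obtain a list $A_1,\dots,A_J$ of occupied sets of $\rho$-coverings such that $\sum_j\mathbf 1_{A_j}\le JW$ and $JW$ is integral. Choose integer arrays $a_j\ge\mathbf 1_{A_j}$ with $\sum_ja_j=JW$.

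2. *A balanced block.* Assemble $J^s$ copies of $Q$ into a cube. In the copy with index $(k_1,\dots,k_s)$, use the array $a_j$ with $j\equiv k_1+\dots+k_s\pmod J$.

   An axis-parallel line meets each $a_j$ once, so the resulting integer array $a$ is balanced. Its total is $A=J^s\sum_cW(c)$. Any set meeting every small cube with $a(c)>0$ covers the block with radius $\rho+\eta$.

3. *Placing the points.* Fix an integer $q_0\ge1$, and consider the integers $N=q\beta^k$ with $q_0\le q\le\beta q_0$. Consecutive ones have ratio at most $1+1/q_0$. Let $Z$ consist of $q^s$ scaled copies of the first $\beta^{ks}$ Faure points, one copy in each grid cell of side $1/q$. By (F), $Z$ has one point in each cell of side $1/N$, and $E(Z)=O(\log^{s-1}N)$.

   Regard each cell of side $1/N$ as a copy of the block. For a small cube $c$ of the block, let $\Phi_c$ map each cell homothetically onto its own copy of $c$. Let $P^{(N)}$ be the union over $c$ of $a(c)$ copies of $\Phi_c(Z)$. It has $AN^s$ points, and
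   $$\delta(P^{(N)})\le\frac{\rho+\eta}{JLN},\qquad \Theta(P^{(N)})\le(\mu+\eta)V(\rho+\eta)^s .$$

4. *Counting error.* Each $\Phi_c$ is a product of increasing maps, so the preimage of an anchored box $B$ is an anchored box. Hence
   $$\#(P^{(N)}\cap B)=\nu(B)+O(\log^{s-1}N),$$
   where $\nu$ spreads mass $a(c)$ uniformly over each copy of $c$.

   The density of $\nu$ has period $1/N$. Since $a$ is balanced, this density has mean $AN^s$ on every axis-parallel segment of length $1/N$. Thus $\nu(B)-AN^s\operatorname{vol}(B)$ is unchanged when the sides of $B$ are reduced modulo $1/N$. Its absolute value is therefore at most $A$.

5. *All sizes.* Given a large $n$, take the largest permitted $N$ with $AN^s\le n$, and complete $P^{(N)}$ with a Hammersley sample. This multiplies the density by at most $(1+1/q_0)^s$. Letting $\eta\to0$ and $q_0\to\infty$ proves the first assertion.

6. *An infinite sequence.* The sample $P^{(N)}$ consists of $Aq^s$ images of one initial segment of the Faure sequence. List all images of its first point, then all images of its second point, and so on. After $r$ such rounds, the number of listed points in $B$ is $r\beta^{-ks}\nu(B)+O(\log^sN)$. Every initial segment of this list thus has counting error $O(\log^sN)$.

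   For each large $m$, take the largest permitted $N_m$ with $AN_m^s\le2^m$, and concatenate the lists $P^{(N_m)}$. The first $n$ terms consist of $O(\log n)$ complete lists and one incomplete list, so their counting error is $O(\log^s n)$. If $2^{m+1}\le n<2^{m+2}$, they contain $P^{(N_m)}$. Their density is then at most
   $$4(1+1/q_0)^s(\mu+\eta)V(\rho+\eta)^s .$$
   This is at most $5\mu V\rho^s$ for suitable $\eta$ and $q_0$. ∎

## 4. The edge bound is exact in the plane and for the maximum norm

**Staggered rows in the plane:**

Equality in Theorem 1 requires the balls to cover each side of the square almost without overlap, although their centres lie at all distances from that side. We achieve this by grouping together the centres that lie at the same distance.

**Theorem 3:** *For every $1\le p\le\infty$, we have $\kappa_{2,p}=2$.*

**Proof:**

1. *A half-plane.* Let $h(y)$ be the half-width of the unit ball at height $y\in[0,1]$. It is nonincreasing, satisfies $1-y\le h(y)\le1$, and has integral $V/4$. Draw $Y$ with density $4h/V$ and, independently, $U$ uniformly in $[0,1]$. Take the points
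   $$\big((2k+j+2U)h(Y),\ Y+j\big),\qquad k\in\mathbb Z,\quad j=0,1,2,\dots$$
   Each row has spacing $2h(Y)$. The intensity at height $y+j$ is therefore
   $$\frac{4h(y)}V\cdot\frac1{2h(y)}=\frac2V .$$

   The unit balls around these points cover the upper half-plane. At a height $y\le Y$, the first row suffices, because $h(Y-y)\ge h(Y)$. At height $Y+j+r$, with $0\le r\le1$, rows $j$ and $j+1$ give intervals of half-lengths $h(r)$ and $h(1-r)$. Their centres alternate with spacing $h(Y)$, and $h(r)+h(1-r)\ge1\ge h(Y)$.

2. *A square.* Let $L\ge8$ be an integer. The diagonals cut $[0,L]^2$ into four triangles. In each triangle, keep the points of a rotated copy of the construction resting on the corresponding side. They cover every point at Euclidean distance more than $2$ from both diagonals.

   Now divide the square into cells of side $1/2$. Add a uniform point in each cell that comes within distance $2$ of a diagonal. We obtain a random $1$-covering of intensity at most
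   $$\psi(x)=\frac2V+4\cdot\mathbf 1\{\operatorname{dist}(x_1-x_2,L\mathbb Z)\le4\}+4\cdot\mathbf 1\{\operatorname{dist}(x_1+x_2,L\mathbb Z)\le4\}.$$
   All horizontal and vertical means of $\psi$ equal $2/V+64/L$. Apply Lemma 2 and let $L\to\infty$. Theorem 1 gives the reverse inequality. ∎

**Folding a lattice:**

We next reflect the points of a lattice into the cube, in the manner of the tent transformation of numerical integration. Admissible lattices are also used in [3] to combine low discrepancy with small dispersion.

**Theorem 4:** *Suppose that some lattice covering of $\mathbb R^s$ by unit $\ell_p$ balls has density $\theta$. For every $0\le t\le s-1$ and $\varepsilon>0$, there are samples with*

$$E(P_n)=O\big(n^{1-(t+1)/s}+\log^{s-1}n\big),\qquad \limsup\Theta(P_n)\le2^t\theta+\varepsilon .$$

*In particular, $\kappa_{s,\infty}=2^{s-1}$. For the maximum norm and $0<\alpha<1$, the infimum of $\limsup\Theta(P_n)$ under the constraint $D^*(P_n)=O(n^{-\alpha})$ is $2^{\lceil\alpha s\rceil-1}$.*

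**Proof:**

1. *The lattice.* The integers of a totally real field of degree $s$ give an admissible lattice $M\mathbb Z^s$. For every invertible rational matrix $M'$, the lattice $MM'\mathbb Z^s$ is admissible too. Admissible lattices are therefore dense. Given $0<\eta<1$, approximation and scaling give an admissible $\Gamma$ of covering radius at most $1$ such that $\mu=1/\det\Gamma$ satisfies $\mu V\le\theta+\eta$.

2. *The sheets.* For $L>2$, fold $[-L/2,3L/2]$ onto $[0,L]$ by reflection at $0$ and $L$. Let $\pi$ apply this map to each coordinate. For $S\subset\{1,\dots,s\}$, consider the points of $\Gamma\cap[-L/2,3L/2]^s$ whose coordinates outside $[0,L]$ are exactly those in $S$. Call their image under $\pi$ the *sheet* $S$. By (S), each sheet has $\mu\operatorname{vol}(B)+O(\log^{s-1}L)$ points in any box $B\subset[0,L]^s$.

3. *Selection.* Put $N(x)=\{i:\min(x_i,L-x_i)\le1\}$. The cube splits into $3^s$ boxes on which $N$ is constant. In each box, keep all sheets $S\subset N$. If $|N|<t$, keep further sheets so that exactly $2^t$ are kept.

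   Every $z\in[0,L]^s$ is within distance $1$ of some $\gamma\in\Gamma$, and hence of $\pi(\gamma)$. The latter point belongs to a sheet $S\subset N(\pi(\gamma))$, so it is kept.

   The boxes with $|N|>t$ have total volume $O(L^{s-t-1})$. The number of kept points in any box $B$ is thus
   $$2^t\mu\operatorname{vol}(B)+O(L^{s-t-1}+\log^{s-1}L).$$

4. *Rescaling.* Choose $L$ with $2^t\mu L^s=(1-\eta)n$. Rescale to $I^s$, and complete to $n$ points using (H). The density is at most $2^t(\theta+\eta)/(1-\eta)$, which proves the first assertion. For the maximum norm, take $\theta=1$ and compare with Theorem 1, or with $\Theta\ge1$ when $t=0$. ∎

**Minimax Latin hypercubes:**

A Latin hypercube is a sample in which each coordinate takes each value $(k-\frac12)/n$, $1\le k\le n$, exactly once.

**Corollary 5:** *If $s=2$, or if $p=\infty$, the minimal dispersion of an $n$-point Latin hypercube is $(1+o(1))(2/(Vn))^{1/s}$.*

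**Proof:**

The lower bound is Theorem 1 with $t=1$. For the upper bound, take the samples of Theorem 3, or those of Theorem 4 with $t=1$. In each coordinate, replace the $k$-th smallest value by $(k-\frac12)/n$. No coordinate moves by more than $D^*(P_n)=o(n^{-1/s})$, so the limiting density is unchanged. ∎

## 5. In every dimension, the Euclidean edge bound is sharp up to an absolute constant

In this part $p=2$, and $|\cdot|$ is the Euclidean norm.

**Theorem 6:** *There is an absolute constant $C$ such that, for every $s\ge2$,*

$$2^{s-1}\le\kappa_{s,2}\le C\,2^s .$$

*Moreover, there is an infinite sequence in $I^s$ whose initial segments satisfy $D^*(P_n)=O(\log^s n/n)$ and $\limsup\Theta(P_n)\le C2^s$.*

This does not follow from Theorem 4, because every covering of $\mathbb R^s$ by equal Euclidean balls has density at least a constant times $s$ [7].

**Idea of the construction:**

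We work with a radius close to $\sqrt s$. Let

$$\Omega=2^{-s}Vs^{s/2}$$

be the volume of the part of $B(0,\sqrt s)$ in $\mathbb R_+^s$. We need a random covering of a cube with intensity $O(1/\Omega)$. A ball centred near a vertex then contains only a bounded number of points on average, which is too few for a union bound with independent points.

Near a vertex we use a bounded number of points in each of the successive shells of volume $\Omega$. A point of the $j$-th shell has the direction of a vector $G$ whose coordinates have nearly the half-normal density

$$\varphi(x)=\sqrt{2/\pi}\,e^{-x^2/2},\qquad x\ge0 .$$

It covers $z$ roughly when $z\cdot G-|z|^2/2\ge\log j$. We arrange that a coordinate of $G$ is large whenever the binary digits of $j$ satisfy certain homogeneous linear equations. Any $b$ such equations have a nonzero solution $j<2^{b+1}$, so no union bound over $z$ is needed.

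Two ingredients are borrowed: the random linear maps of universal hashing [8], and the randomly shifted levels of dithered quantisation [9].

**One coordinate:**

Let $\mathcal G=\{0,\frac1{200},\dots,\frac{199}{200}\}^3$. Translations of $\mathcal G$ are taken modulo $1$.

**Lemma 7:** *For every even integer $\tau\ge2$, there is a function $g_\tau:[0,1)^3\times[0,1)\to[0,\tau+1]$ with the following properties.*

*(a) If $(\omega,\xi)$ is uniform, then $g_\tau(\omega,\xi)$ has density at most $(1+2e^{-\tau^2/2})\varphi$.*

*(b) For every $z\in[0,\tau]$, there are a real function $x(\omega)$ and an integer function $0\le b(\omega)\le11z^2$ such that*

$$\xi<2^{-b(\omega)}\quad\Longrightarrow\quad g_\tau(\omega,\xi)\ge x(\omega),$$

*and such that the score $z\,x(\omega)-z^2/2-b(\omega)\log2$ has nonnegative mean on every translate of $\mathcal G$.*

**Proof:**

1. *Definition.* Write $\omega=(u,v,w)$. For $1\le k\le\tau/2$, put
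   $$x_k=2k-1+2u,\qquad p_k=\sum_{l=k}^{\tau/2}2\varphi(x_l).$$
   Then $p_1\le2(\varphi(1)+\varphi(3)+\cdots)<0.99$. Let $x_0\in[0,1]$ be the $w$-quantile of the law on $[0,1]$ with density proportional to $\varphi$.

   We round $p_k$ to a power of two. Write $p_k=2^{-m}(1+r)$ with $m\ge1$ an integer and $0\le r<1$. Set $\tilde p_k=2^{1-m}$ if $v<r$, and $\tilde p_k=2^{-m}$ otherwise. This rounding preserves order, and its mean over uniform $v$ is $p_k$.

   Define $g_\tau(\omega,\xi)=x_k$, where $k$ is the largest index with $\xi<\tilde p_k$. Take $k=0$ if there is no such index.

2. *The law.* Given $u$, the level $k\ge1$ is selected with probability $2\varphi(x_k)$. Since $dx_k=2\,du$, the density on $[1,\tau+1)$ is exactly $\varphi$. On $[0,1]$ it is $\varphi$ multiplied by
   $$1+\frac{\int_{\tau+1}^\infty\varphi}{\int_0^1\varphi}\le1+2e^{-\tau^2/2}.$$
   This proves (a).

3. *The score of a level.* For a given $z$, we shall choose a target level $k$ depending only on $u$. We take $x(\omega)=x_k$, with $b=0$ if $k=0$ and $2^{-b}=\tilde p_k$ otherwise. The implication in (b) then holds.

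   Fix $u$, and average over the $200^2$ values of $(v,w)$ in a translate of $\mathcal G$. We use the fact that the mean of a function over $200$ equally spaced points of $[0,1)$ differs from its integral by at most $1/200$ of its total variation.

   The integral of $x_0$ is $(\varphi(0)-\varphi(1))/\int_0^1\varphi>0.459$, and its variation is $1$. For $k=0$, the mean score is therefore at least
   $$0.45z-z^2/2. \tag{1}$$

   For $k\ge1$, we have $\log(1+r)-r\log2<0.06$ on $[0,1]$. The mean of $\log\tilde p_k$ is thus at least $\log p_k-0.06-(\log2)/200$. Also $\log p_k\ge\log(2\varphi(x_k))>0.467-x_k^2/2$. The mean score is therefore at least
   $$0.4-(z-x_k)^2/2. \tag{2}$$

4. *Choice of the level.* There are three cases.

   - If $z\le0.8$, take $k=0$. The bound (1) is nonnegative.

   - If $0.8<z\le1.35$, take $k=1$ for $u<1/2$ and $k=0$ otherwise. The integral over $u$ of the corresponding bound is
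     $$\tfrac12\Big(0.4-\tfrac12(z-1.5)^2-\tfrac1{24}\Big)+\tfrac12\Big(0.45z-\tfrac12z^2\Big).$$
     This is concave in $z$ and exceeds $0.02$ at both endpoints.

   - If $z>1.35$, put $z'=\max(z,2)$. Take the unique $k\ge1$ with $x_k\in[z'-1,z'+1)$, an interval contained in $[1,\tau+1)$. For uniform $u$, this $x_k$ is uniform on the interval. The integral of (2) is
     $$0.4-\tfrac16-\tfrac12(z'-z)^2>0.02 .$$

   In the last two cases the bound has total variation at most $2$ as a function of $u$. Its mean over the $200$ values of $u$ is thus at least $0.01$.

   Finally, whenever $k\ge1$ we have $z>0.8$ and $x_k\le3z$. From $\tilde p_k\ge p_k/2\ge\varphi(x_k)$ we get $b\le1+x_k^2\le11z^2$. ∎

**One vertex:**

From now on $s$ exceeds a sufficiently large absolute constant, and all constants are absolute. Put

$$T=2\lceil s^{1/20}\rceil,\qquad K=\lceil\log^2s\rceil,\qquad H=88T^2K+1 .$$

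Note that $K=o(T)$ and $H=o(s^{1/4})$.

**Lemma 8:** *Let $\tau_1,\dots,\tau_s$ be even integers in $[T,2T]$. There is a random finite set $Y\subset\prod_i[0,\tau_i+2]$, of intensity at most $4|\mathcal G|/\Omega$, such that almost surely:*

*(a) every point of $Y$ has at most $400K$ coordinates greater than or equal to $T-2$;*

*(b) every $z\in\prod_i[0,\tau_i]$ with $\sum_i\min(z_i,1)\le2K$ is within distance $\sqrt{s+2}$ of $Y$.*

**Proof:**

1. *The points.* Identify the integers $1\le j<2^H$ with the nonzero vectors of $\mathbb F_2^H$ through their binary digits. Choose, independently and uniformly:

   - linear forms $f_{i,m}$ on $\mathbb F_2^H$, for $1\le i\le s$ and $m\ge1$;
   - shifts $\omega_1,\dots,\omega_s\in[0,1)^3$;
   - a number $\zeta\in[0,1]$.

   Put $\xi_i(j)=\sum_{m\ge1}f_{i,m}(j)2^{-m}$, reading the values of the forms as $0$ or $1$. For fixed $j$, the numbers $\xi_i(j)$ are independent and uniform. Almost surely, none of these binary expansions ends with an infinite string of ones.

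   For $\sigma\in\mathcal G$, define
   $$G_i(j,\sigma)=g_{\tau_i}(\omega_i+\sigma,\xi_i(j)),\qquad r_j=\sqrt s\,(j+\zeta)^{1/s},\qquad y(j,\sigma)=r_j\frac{G(j,\sigma)}{|G(j,\sigma)|}.$$

2. *Intensity.* Fix $(j,\sigma)$. The coordinates of $G=G(j,\sigma)$ are independent. By Lemma 7(a), their joint density is at most $2\prod_i\varphi(G_i)$, because $(1+2e^{-T^2/2})^s\le2$.

   If the density were exactly $\prod_i\varphi(G_i)$, the point $y(j,\sigma)$ would be uniform in the shell
   $$\{y\in\mathbb R_+^s:\ j\le(|y|/\sqrt s)^s<j+1\},$$
   which has volume $\Omega$. Its actual density is therefore at most $2/\Omega$ on this shell, and zero elsewhere. The shells are disjoint, so the total intensity is at most $2|\mathcal G|/\Omega$.

3. *A good event.* We require that every $G(j,\sigma)$ satisfy $\big||G|^2-s\big|\le s^{3/4}$ and have at most $400K$ coordinates greater than or equal to $T-3$. By the density bound and the standard chi-square and Gaussian tail bounds, a given $(j,\sigma)$ fails with probability at most
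   $$4e^{-\sqrt s/8}+2\big(se^{-(T-3)^2/2}\big)^{400K}\le4e^{-\sqrt s/8}+2e^{-100T^2K}.$$
   There are fewer than $|\mathcal G|2^H$ pairs, so the good event has probability at least $1/2$. Let $Y$ be the set of all $y(j,\sigma)$, conditioned on this event. It has the stated intensity.

   On the good event, $r_j/|G|=1+O(s^{-1/4})$. Hence $|y_i-G_i|=O(Ts^{-1/4})\le1$. This gives (a) and the inclusion $Y\subset\prod_i[0,\tau_i+2]$.

4. *Covering.* Let $z$ be as in (b). Since $z_i^2\le4T^2\min(z_i,1)$, we have $|z|^2\le8T^2K$.

   Apply Lemma 7(b) to each $z_i$, evaluate the scores at $\omega_i+\sigma$, and add them. The sum has nonnegative mean over $\sigma\in\mathcal G$. For some $\sigma$, the corresponding values $x_i,b_i$ therefore satisfy
   $$\sum_iz_ix_i\ge\frac{|z|^2}2+b\log2,\qquad\text{where } b=\sum_ib_i\le11|z|^2\le H-1 .$$

   Consider the $b$ homogeneous equations
   $$f_{i,m}(j)=0,\qquad 1\le i\le s,\quad 1\le m\le b_i .$$
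   They have a nonzero solution supported on the $b+1$ lowest digits, that is, with $1\le j<2^{b+1}$. For this $j$ we have $\xi_i(j)<2^{-b_i}$ for every $i$. Hence $G_i(j,\sigma)\ge x_i$, and
   $$2z\cdot G(j,\sigma)\ge|z|^2+2b\log2 .$$
   We also have $r_j^2\le s\,2^{2(b+1)/s}=s+2(b+1)\log2+O(H^2/s)$. Consequently
   $$\begin{aligned}|y(j,\sigma)-z|^2&\le r_j^2-\big(1-O(s^{-1/4})\big)\big(|z|^2+2b\log2\big)+|z|^2\\&\le s+2\log2+O(Hs^{-1/4})\\&\le s+2 .\end{aligned}$$
   This proves (b). ∎

**Proof of Theorem 6:**

The lower bound is Theorem 1. For the upper bound, take $Q=[0,3T]^s$ and define

$$d(z)=\sum_i\min(z_i,\,3T-z_i,\,1).$$

1. *Points with $d(z)\le2K$.* Choose $\tau_1,\dots,\tau_s$ independently and uniformly among the even integers of $[T,2T]$. The hyperplanes $x_i=\tau_i$ cut $Q$ into $2^s$ boxes, one at each vertex. All their side lengths are even integers in $[T,2T]$.

   At each vertex, place a reflected copy of the set of Lemma 8 for the corresponding box. These sets lie in $Q$. Together they cover every $z$ with $d(z)\le2K$, with radius $\sqrt{s+2}$.

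   Given the $\tau_i$, their total intensity at $x$ is at most
   $$\frac{4|\mathcal G|}{\Omega}\,2^{\#\{i:\ |x_i-\tau_i|\le2\}}.$$
   By Lemma 8(a), it vanishes if more than $400K$ coordinates of $x$ lie in $[T-2,2T+2]$. Only such coordinates can satisfy $|x_i-\tau_i|\le2$, and each does so with probability at most $6/T$. After averaging over the $\tau_i$, the intensity is at most
   $$\frac{4|\mathcal G|}{\Omega}\Big(1+\frac6T\Big)^{400K}\le\frac{8|\mathcal G|}{\Omega}.$$

2. *A volume estimate.* We claim that every $z\in Q$ with $d(z)\ge K$ satisfies
   $$\operatorname{vol}\big(B(z,\sqrt s)\cap Q\big)\ge s^2\Omega . \tag{3}$$
   By reflection, assume $z_i\le3T/2$ for all $i$, and put $d_i=\min(z_i,1)$. Let $x$ be uniform in $B(0,\sqrt s)\cap\mathbb R_+^s$. If $\max_i x_i\le T$, the point with coordinates $z_i\pm x_i$ lies in $Q$, provided minus signs are used only where $x_i\le d_i$. The volume in (3) is therefore at least
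   $$\Omega\;\mathbb E\Big[2^{\#\{i:\ x_i\le d_i\}}\,\mathbf 1\{\max_i x_i\le T\}\Big].$$

   Write $x=|x|G/|G|$, where $G$ has independent half-normal coordinates. With probability tending to $1$, we have $|G|\ge\sqrt s/2$ and $\max_i G_i\le T/2$. In that case $x_i\le2G_i\le T$ for all $i$.

   The number of indices with $G_i\le d_i/2$ is a sum of independent Bernoulli variables, with mean at least $\varphi(1/2)K/2\ge K/3$. By Chebyshev's inequality, it is at least $K/6$ with probability at least $1-12/K$. The expectation above is thus at least $2^{K/6-1}\ge s^2$, which proves (3).

3. *Points with $d(z)>2K$.* Take a Poisson process of intensity $1/\Omega$ on $Q$. Consider the grid points $z'\in Q\cap(\frac1s\mathbb Z)^s$ with $d(z')\ge K$. By (3), the probability that one of them has no Poisson point within distance $\sqrt s$ is at most $(3Ts+1)^se^{-s^2}\le1/2$. Condition on the complementary event. The intensity is then at most $2/\Omega$.

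   If $d(z)>2K$, a nearest grid point $z'$ satisfies $d(z')\ge K$ and $|z-z'|\le1/(2\sqrt s)$. So $z$ is covered with radius $\sqrt s+1/(2\sqrt s)\le\sqrt{s+2}$.

4. *Density.* The union of the sets of steps 1 and 3 is a random $\sqrt{s+2}$-covering of $Q$, of intensity at most $\mu=(8|\mathcal G|+2)/\Omega$. We have
   $$\mu V(s+2)^{s/2}=(8|\mathcal G|+2)\,2^s\Big(1+\frac2s\Big)^{s/2}\le e\,(8|\mathcal G|+2)\,2^s .$$
   Lemma 2 gives both assertions for all large $s$. In each of the finitely many remaining dimensions, apply Lemma 2 to a single uniform point of $I^s$, with $\rho=\sqrt s$, and increase $C$. ∎

## 6. Numerical values in dimensions 2 and 3

In the Euclidean plane, the best asymptotic value of $\delta\sqrt n$ without any constraint is $(2/\sqrt{27})^{1/2}\approx0.620$, given by the hexagonal covering [10]. By Theorem 3 and Corollary 5, the corresponding value for low discrepancy samples, and for Latin hypercubes, is $\sqrt{2/\pi}\approx0.798$. At a given small dispersion, keeping low discrepancy therefore costs about 65% more oracle calls.

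The experiments of [1] are in dimension 3. Theorem 4, applied to the body-centred cubic covering of density $5\sqrt5\pi/24$, gives

$$4\le\kappa_{3,2}<5.86 .$$

## 7. Conclusion and discussion

The classification guarantee of [1] is proportional to the Euclidean dispersion. For low discrepancy samples, we have determined the best asymptotic value of that dispersion exactly in the plane. In every dimension, we have determined up to an absolute factor the number of points needed to reach a small dispersion $\delta$: it is of order $2^s/(V\delta^s)$.

These results have three limits. The lower bound concerns dispersion, and hence the guarantee, rather than the actual generalisation error. The constant in Theorem 6 is large and has not been optimised. Finally, we give no useful estimate of the sample size at which the asymptotic behaviour begins.

We do not know whether $\kappa_{s,2}=2^{s-1}$ for every $s$. The first undecided case is $s=3$.

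## Bibliography

1. Gandar B, Loosli G, and Deffuant G. How to optimize sample in active learning: Dispersion, an optimum criterion for classification? *ENBIS*, Saint-Etienne, 2009.
2. Niederreiter H. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.
3. Dick J, Goda T, Larcher G, Pillichshammer F, and Suzuki K. On the quasi-uniformity properties of quasi-Monte Carlo point sets and sequences, Part I: Lattices and Kronecker sequences. arXiv:2502.06202, 2025.
4. Rogers CA. A note on coverings. *Mathematika*, 4:1–6, 1957.
5. van Dam ER. Two-dimensional minimax Latin hypercube designs. *Discrete Applied Mathematics*, 156:3483–3493, 2008.
6. Skriganov MM. Constructions of uniform distributions in terms of geometry of numbers. *Algebra i Analiz*, 6(3):200–230, 1994.
7. Coxeter HSM, Few L, and Rogers CA. Covering space with equal spheres. *Mathematika*, 6:147–157, 1959.
8. Carter JL and Wegman MN. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18:143–154, 1979.
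9. Ziv J. On universal quantization. *IEEE Transactions on Information Theory*, 31:344–347, 1985.
10. Kershner R. The number of circles covering a set. *American Journal of Mathematics*, 61:665–671, 1939.
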